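# A HALF-LIFE BOUND ON TEAM MEMORY UNDER DECENTRALIZED OBSERVATION OF A BINARY MARKOV TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decentralized team must choose between following private evidence and adopting a convention. This choice was recently characterized for one signal per agent, which leaves open how much memory can add when the target moves. We determine the limit for agents who see conditionally independent, symmetrically corrupted signals of a binary Markov target, with no communication, feedback, or influence on the target. If the target flips with probability $\epsilon\le 1/2$, then

$$D=\left\lceil \frac{\ln 2}{-\ln(1-\epsilon)}\right\rceil$$

fresh signals per agent are at least as valuable as arbitrarily long histories, for every team size and utility. No smaller number has this property. For all-match utility and fixed signal accuracy, the optimal value of $n$ agents is $\max\{1/2,n^{-\epsilon/I_p}\}+O(\epsilon\ln(1/\epsilon))$, where $I_p$ is the Chernoff information of a signal. A constant convention is exactly optimal beyond a critical team size, which is $2^{I_p/\epsilon}$ up to factors polynomial in $1/\epsilon$. The proofs couple Markov paths so that they surely disagree at boundedly many times. For every finite reversible ergodic chain, we show that the best such bound equals the uniform mixing time up to absolute constants.

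## 1 INTRODUCTION

Agents who are rewarded for being correct together may do best by ignoring what they observe. Anonymous (2027) makes this precise for $n$ agents who each see one signal, of accuracy $p$, about a uniform bit. When utility is monotone and convex in the number of correct agents, the optimal team either follows its signals or plays a constant. Under all-match utility its value is $\max\{1/2,p^n\}$. That paper also trains recurrent policies on a Markov target and observes a similar switch, but its theorem does not cover this case.

The natural way to improve on the static value is memory. Against a fixed target, enough observations let any finite team beat the convention. Against a moving target, old observations lose relevance, but their influence never vanishes. Truncating the history therefore gives only approximate bounds, and these cannot show that a convention is exactly optimal.

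We instead compare the whole history with a static experiment in which each agent receives $k$ fresh signals of the current target. For a binary target, the least $k$ that suffices in every team problem is a worst-case transport distance between target paths. We compute this distance exactly for two-state chains with nonnegative correlation. In the symmetric case it is the half-life of a run.

All results assume conditionally independent signals, a target unaffected by actions, and no communication or reward feedback. There are three contributions.

1. We prove that, under binary symmetric signals, histories of a symmetric binary Markov target are worth exactly $D\approx(\ln 2)/\epsilon$ fresh signals. Two agents already require order $1/\epsilon$, whereas $O(\ln(1/\epsilon))$ suffice for one.
2. We determine the all-match value of that model, uniformly in team size as $\epsilon\to0$. Beyond a critical size, no amount of memory, heterogeneity, or shared randomness improves on a constant.
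3. We couple all starting states of any finite ergodic chain so that the paths disagree at fewer than $3\tau$ times, where $\tau$ is the uniform mixing time. For reversible chains this is optimal up to an absolute constant.

## 2 RELATED WORK

**Teams with a hidden state.** Our starting point is the static phase theorem and the sequential experiment of Anonymous (2027). Bayraktar & Kara (2026) obtain near-optimal symmetric policies for a common hidden state, with errors that decay in team size and grow exponentially in memory length. Our comparison is exact and uniform in both. For a fixed state, Frick et al. (2023) identify the rate of common learning, and Cripps et al. (2013) show that temporal dependence can prevent common learning. A single observer tracks a slowly switching state with error of order $\epsilon\ln(1/\epsilon)$ (Khasminskii & Zeitouni, 1996).

**Comparison of information.** Lehrer et al. (2010) extend the order of Blackwell (1953) to common-interest games through garblings coordinated by shared randomness. Our upper bound constructs such a garbling. Our lower bound uses the duality of Strassen (1965). The pairing argument for all-match utility parallels transport bounds in robust classification (Bhagoji et al., 2019).

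**Couplings and mixing.** Marton (1996) controls the *expected* Hamming distance between coupled Markov paths. Surely bounded couplings arise for strong Rayleigh measures (Pemantle & Peres, 2014). Song et al. (2017) use the $\infty$-Wasserstein distance between conditional laws of a scalar query, and separately calibrate privacy noise to a mixing time. Hermon & Peres (2018) characterize $L^2$ mixing of reversible chains by hitting times, and the lower bound in Theorem 4 adapts their escape argument. To our knowledge, the exact distance in Theorem 2 and the coupling characterization in Theorem 4 are new.

## 3 PROBLEM SETUP

Let $S$ be a finite set of at least two labels. We index the target by age, so $Z_0$ is its current value and $Z_t$ is its value $t$ steps ago. Assume $\pi(z)=\Pr(Z_0=z)>0$ for all $z$. For a horizon $H\ge1$, let $\mathbb P_z$ be the law of $(Z_0,\ldots,Z_{H-1})$ given $Z_0=z$.

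Agent $i$ observes $X_{i,t}\sim Q_{Z_t}$ for $0\le t<H$. All signals are independent given the target path. Throughout, $Q$ is one of two channels.

- The **binary symmetric channel** has $S=\{0,1\}$ and accuracy $p\in(1/2,1)$. We put $\rho=2\sqrt{p(1-p)}$ and $I_p=\ln(1/\rho)$.
- The **erasure channel** has arbitrary $S$. It erases the label with probability $\rho\in(0,1)$ and otherwise reveals it.

Both channels have the following properties.

**(C1)** For every map $\phi:S\to S$, one randomized transformation sends $Q_z$ to $Q_{\phi(z)}$ for all $z$. In the binary channel, keep the signal, flip it, or draw a new one. In the erasure channel, apply $\phi$ to a revealed label.

**(C2)** The affinity $\mathrm{Aff}(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}$ satisfies $\mathrm{Aff}(Q_z,Q_{z'})=\rho$ whenever $z\ne z'$.

**Definition 1 (Team problem).** *A team problem consists of a number of agents $n$, finite action sets, and a real utility $U(Z_0,a_1,\ldots,a_n)$. Each agent acts on its own signals and on private and shared coins independent of the target and signals. The optimal expected utility is $J_H(U)$. If each agent instead observes $k$ conditionally independent draws from $Q_{Z_0}$, the optimum is $J_k^{\rm fresh}(U)$.*

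Fixing the coins shows that deterministic rules attain both optima. With no feedback and no influence on the target, an episode with additive rewards splits into one such problem per step. Upper bounds on $J_H$ therefore cover recurrent, agent-specific, and clock-dependent protocols.

**Definition 2 (Sample value of memory).** *The sample value $k_H^*$ is the least integer $k\ge0$ such that $J_H(U)\le J_k^{\rm fresh}(U)$ for every team problem.*

Two path laws *couple within $k$* if some coupling has Hamming distance at most $k$ with probability one. Let $W_H$ be the least $k$ such that every pair $\mathbb P_z,\mathbb P_{z'}$ couples within $k$. Let $\overline W_H$ be the least $k$ for which all the $\mathbb P_z$ can be coupled at once so that the paths coincide outside a random set of at most $k$ sites. For binary labels, $W_H=\overline W_H$.

## 4 METHOD

We reduce the sample value to a coupling problem, solve it for two states, derive the convention phase, and then treat general chains. Appendix A contains complete proofs.

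### 4.1 REDUCTION TO BOUNDED COUPLINGS

**Theorem 1 (Transport characterization).** *For any target process and either channel,*

$$W_H\le k_H^*\le\overline W_H. \tag{1}$$

*In particular, $k_H^*=W_H$ for a binary target, regardless of the noise level.*

*Sketch.* The agents publicly draw one fictitious path for each possible current label. They simulate their histories, spending a fresh signal only where these paths differ. Conversely, if no coupling within $k$ exists, there are two sets of paths at distance greater than $k$ whose conditional probabilities sum to more than one. A large team can exhibit either set through its empirical signal distribution. With $k$ fresh signals it can reliably exhibit only one.

### 4.2 THE EXACT HALF-LIFE

For a symmetric chain, every coupling of $\mathbb P_0$ and $\mathbb P_1$ disagrees at age $t$ with probability at least $(1-2\epsilon)^t$. When $\epsilon<1/2$, the disagreements thus cannot be confined to a fixed window. Their number can nevertheless be bounded.

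**Theorem 2 (Half-life law).** *Let the target be a stationary two-state Markov chain that leaves state $z$ with probability $\epsilon_z>0$, where $\epsilon_0+\epsilon_1\le1$. For either channel,*

$$k_H^*=\min\{H,D\},\qquad D=\min\{w\ge1:(1-\epsilon_0)^w+(1-\epsilon_1)^w\le1\}. \tag{2}$$

*If $\epsilon_0=\epsilon_1=\epsilon$, then $D=\lceil\ln2/(-\ln(1-\epsilon))\rceil$.*

*Sketch.* Take a path that first moves from 0 to 1 at age $s\le w$. Overwrite its first $s$ sites with ones, and postpone its next regeneration by $w-s$ steps. At most $w$ sites change, and the result has exactly the law of a path held at 1 through age $w$. Early switchers from each state are thereby matched to long runs from the other. The masses balance at the threshold in (2).

For $g:\{0,\ldots,n\}\to\mathbb R$, write $B_g(r)=\mathbb E\,g(\mathrm{Bin}(n,r))$.

**Corollary 1 (Certificate for all horizons).** *Assume the setting of Theorem 2 with binary symmetric signals. Let utility be a nondecreasing, discrete convex function $g$ of the number of agents who name $Z_0$. For any $k\ge D$, put $u_j=\Pr(\mathrm{Bin}(k,p)\ge j)$. Then*

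$$\sup_H J_H\le\max_{0\le j\le k+1}\{\pi(1)B_g(u_j)+\pi(0)B_g(u_{k+1-j})\}. \tag{3}$$

*If $j=0$ or $j=k+1$ attains the maximum, a constant convention is optimal at every horizon.*

At $\epsilon_0=\epsilon_1=1/2$ and $k=1$, this recovers the static value of Anonymous (2027).

The lower bound in Theorem 1 uses large teams, but the order of $D$ is already forced by two agents.

**Proposition 1 (One agent versus two).** *Take a symmetric chain and binary symmetric signals, with $p$ fixed and $\epsilon\to0$. At every horizon, $O_p(\ln(1/\epsilon))$ fresh signals match the history in all one-agent problems. For $H\ge1/(4\epsilon)$, matching it in all two-agent problems requires $\Omega_p(1/\epsilon)$ fresh signals.*

### 4.3 THE CONVENTION PHASE WITH UNBOUNDED MEMORY

All-match utility pays one when every agent names $Z_0$, and zero otherwise. Let $v_n=\sup_HJ_H$ be its optimal value for $n$ agents.

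**Theorem 3 (Dynamic phase).** *Take a stationary symmetric chain with flip probability $0<\epsilon\le1/2$ and binary symmetric signals. There is a finite $n_c$ such that $v_n>1/2$ for $n<n_c$ and $v_n=1/2$ for $n\ge n_c$. For fixed $p$, as $\epsilon\to0$,*

$$\ln n_c=\frac{I_p\ln2}{\epsilon}+O_p\!\left(\ln\frac1\epsilon\right), \tag{4}$$

$$\sup_{n\ge1}\left|v_n-\max\{\tfrac12,\;n^{-\epsilon/I_p}\}\right|=O_p\!\left(\epsilon\ln\frac1\epsilon\right). \tag{5}$$

*The better of a constant and a shared majority vote over a recent window is optimal up to the error in (5).*

*Sketch.* A window of about $(\ln n)/I_p$ signals makes all agents correct if the target is constant on it. This happens with probability about $n^{-\epsilon/I_p}$. For the converse, consider two paths with opposite current labels whose distance is slightly less than that window length. The team's success probabilities on them sum to at most one. The coupling behind Theorem 2 produces enough such pairs to match the lower bound.

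### 4.4 GENERAL MARKOV TARGETS

Let $Z_0,Z_1,\ldots$ be a stationary, irreducible, aperiodic chain on $S$ with transition matrix $P$. Its uniform mixing time is

$$\tau=\min\left\{m\ge1:\max_{x,y}\left|\frac{P^m(x,y)}{\pi(y)}-1\right|\le\frac14\right\}.$$

**Theorem 4 (Bounded disagreement and uniform mixing).** *For every such chain, $\sup_H\overline W_H\le3\tau-1$. If $P$ is reversible, then for either channel*

$$\frac{\tau}{56}\le\sup_HW_H\le\sup_Hk_H^*\le\sup_H\overline W_H\le3\tau-1. \tag{6}$$

*Sketch.* Observe the chain every $\tau$ steps. A small bias in the initial law can be created by advancing one regeneration by one step, with a probability that depends on the initial point. The same regeneration serves every starting state. Conversely, a bounded coupling prevents the chain from following a sequence of rare sets for long. This bounds its density in $L^3$, and reversibility then gives uniform mixing.

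Total-variation mixing time cannot replace $\tau$. With $\epsilon_1=1/2$ and $\epsilon_0\to0$, it stays bounded while $D$ diverges.

## 5 WORKED EXAMPLE

Take all-match utility with six agents and $p=0.7$, a configuration from the static experiments of Anonymous (2027). The one-signal theorem selects the convention because $0.7^6<1/2$. We ask two questions about a symmetric Markov target.

**RQ1. Can memory overturn the static choice?** It can when the target is slow. At $\epsilon=0.01$, a majority of 15 signals from a constant window errs with probability below $0.051$. Hence $v_6\ge0.99^{14}\cdot0.949^6>0.63$.

**RQ2. Can every recurrent improvement be ruled out?** For $0.1\le\epsilon\le1/2$ we have $D\le7$. Table 1 evaluates (3) with $k=7$. The convention is therefore exactly optimal throughout this range, at every horizon.

Table 1: Terms of (3) for $n=6$, $p=0.7$, and $k=7$. The largest is in bold.

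| Threshold $j$ | 4 | 3 or 5 | 2 or 6 | 1 or 7 | 0 or 8 |
|---|---|---|---|---|---|
| $(u_j^6+u_{8-j}^6)/2$ | .4456 | .4563 | .4894 | .4993 | **.5000** |

## 6 CONCLUSION

Without communication or feedback, the history of a symmetric binary Markov target is worth one half-life of fresh signals. Under all-match utility, memory postpones the convention phase to teams of size exponential in that half-life, but does not remove it. For reversible chains and the channels studied here, the uniform mixing time plays the role of the half-life up to constants.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No experiments were run. The numbers in Section 5 are evaluations of binomial sums.

## A THEOREM PROOFS

For a path $\omega$, write $Q_\omega=\bigotimes_{t<H}Q_{\omega_t}$. Couplings of infinite paths are restricted to the first $H$ sites when needed.

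For the binary symmetric channel, put $\lambda=p/(1-p)$. Let $\delta_w$ be the error of a majority of $w$ fresh signals with fair tie-breaking. This is the Bayes error for a uniform bit, so it is nonincreasing in $w$. Moreover,

$$\frac{\rho^w}{(w+1)\sqrt\lambda}\le2\delta_w=\sum_x\min\{Q_0^{\otimes w}(x),Q_1^{\otimes w}(x)\}\le\rho^w. \tag{7}$$

The upper bound uses $\min(a,b)\le\sqrt{ab}$. The lower bound keeps only the strings with $\lfloor w/2\rfloor$ ones, of which there are at least $2^w/(w+1)$.

### A.1 Proof of Theorem 1

*Upper bound.* Give each agent $\overline W_H$ fresh signals. With shared coins, draw paths $(\omega^z)_{z\in S}$ from a coupling that attains $\overline W_H$.

At a site where all paths have label $y$, each agent privately samples from $Q_y$. At any other site $t$, it takes an unused fresh signal and applies (C1) with $\phi(z)=\omega_t^z$.

Given $Z_0=z$ and the shared coins, the simulated histories are independent with law $Q_{\omega^z}$. Since $\omega^z\sim\mathbb P_z$, the current label and the simulated histories have the same joint law as in the original problem. Every history-based protocol can now be run with unchanged value.

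*Lower bound.* Let $k<W_H$, and choose $z\ne z'$ whose laws do not couple within $k$. Strassen's theorem on a finite space says that such a coupling exists if and only if $\mathbb P_z(A)\le\mathbb P_{z'}(A^{+k})$ for every $A$, where $A^{+k}$ is the set of paths within distance $k$ of $A$. Take a violating $A$ and let $A'$ be the complement of $A^{+k}$. Then

$$\mathbb P_z(A)+\mathbb P_{z'}(A')>1. \tag{8}$$

By (C2), $\mathrm{Aff}(Q_\omega,Q_{\omega'})\le\rho^{k+1}$ for all $(\omega,\omega')\in A\times A'$. By continuity and finiteness, there is $\eta>0$ such that, for all these pairs and all distributions $\mu,\mu'$,

$$\|\mu-Q_\omega\|_1\le2\eta,\quad\|\mu'-Q_{\omega'}\|_1\le2\eta\quad\Longrightarrow\quad\mathrm{Aff}(\mu,\mu')<\rho^k. \tag{9}$$

Let the actions be the $m$ possible signal strings of length $H$, and let $\widehat\mu$ be the empirical distribution of the $n$ actions. Define the utility as follows.

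- At label $z$, pay $1/\pi(z)$ if $\widehat\mu$ is within $\eta$ of some $Q_\omega$ with $\omega\in A$.
- At label $z'$, pay $1/\pi(z')$ if $\widehat\mu$ is within $\eta$ of some $Q_{\omega'}$ with $\omega'\in A'$.
- In all other cases, pay zero.

For independent actions, coordinatewise variance bounds and Cauchy–Schwarz give $\mathbb E\|\widehat\mu-\mathbb E\widehat\mu\|_1\le\sqrt{m/n}$. A deviation greater than $\eta$ therefore has probability at most $e_n=\sqrt{m/n}/\eta$. Let the agents report their histories. Conditioning on the target path gives

$$J_H(U)\ge(1-e_n)\big(\mathbb P_z(A)+\mathbb P_{z'}(A')\big).$$

Now fix deterministic rules $d_i$ on $k$ fresh signals, and set $\Phi(a\mid x)=n^{-1}\sum_i\mathbf 1\{d_i(x)=a\}$. Given label $y$, the actions are independent and $\mathbb E\widehat\mu=\mu_y:=Q_y^{\otimes k}\Phi$. Cauchy–Schwarz gives

$$\mathrm{Aff}(\mu_z,\mu_{z'})\ge\sum_{a,x}\Phi(a\mid x)\sqrt{Q_z^{\otimes k}(x)Q_{z'}^{\otimes k}(x)}=\rho^k.$$

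By (9), for at least one $y\in\{z,z'\}$, the mean $\mu_y$ is more than $2\eta$ from every signal law listed for $y$. That label contributes at most $e_n$ to the value, and the other contributes at most one. Hence $J_k^{\rm fresh}(U)\le1+e_n$. By (8), $J_H(U)>J_k^{\rm fresh}(U)$ for large $n$. □

### A.2 Proof of Theorem 2

We use the classical Doeblin regeneration construction. Let $\Pi$ be the matrix whose rows all equal $\pi$.

**Lemma 1 (Moving a regeneration).** *Suppose $M=\theta\Pi+(1-\theta)R$ has stationary law $\pi$, where $R$ is stochastic and $0<\theta\le1$. Take, independently, an $R$-chain $\xi$ with initial law $\nu$, a stationary $M$-chain $\zeta$, and a geometric variable $T\ge1$ with parameter $\theta$. Put*

$$Y^{(t)}=(\xi_0,\ldots,\xi_{t-1},\zeta_t,\zeta_{t+1},\ldots).$$

*Then $Y^{(T)}$ is an $M$-chain started from $\nu$, and $Y^{(T-1)}$ is an $M$-chain started from $\theta\pi+(1-\theta)\nu$.*

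*Proof.* Generate each transition of $M$ by drawing from $\pi$ with probability $\theta$ and using $R$ otherwise. The first draw from $\pi$ occurs at a geometric time. From then on, the path is stationary and independent of its past. Every shift of $\zeta$ is stationary, which proves the first claim.

For the second claim, $T-1=0$ with probability $\theta$, and the path is then $\zeta$. Conditional on $T\ge2$, the variable $T-1$ has the law of $T$. □

*Proof of Theorem 2.* By Theorem 1, it suffices to compute $W_H$. A stationary two-state chain is reversible, so indexing by age does not change its transition matrix $P$.

**Lower bound.** Let $w=\min\{H,D\}$. Under $\mathbb P_z$, the first $w$ sites all equal $z$ with probability $(1-\epsilon_z)^{w-1}$. These two probabilities sum to more than one. In any coupling, both events occur together with positive probability. Hence $W_H\ge w$.

**Matching early switches to long runs.** Define two path laws.

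- Under $L_{z,w}$, sites $0,\ldots,w$ equal $z$, and the path then follows $P$.
- Under $F_{z,s}$, sites $0,\ldots,s-1$ equal $z$, site $s$ equals $1-z$, and the path then follows $P$.

Conditioning on the first switch gives

$$\mathbb P_z=(1-\epsilon_z)^wL_{z,w}+\big(1-(1-\epsilon_z)^w\big)G_{z,w}, \tag{10}$$

where $G_{z,w}$ is a mixture of the $F_{z,s}$ with $1\le s\le w$. Terms of weight zero are omitted throughout. We claim that

$$F_{1-z,s}\text{ and }L_{z,w}\text{ couple within }w\qquad(1\le s\le w). \tag{11}$$

We have $P=\theta\Pi+(1-\theta)\,\mathrm{Id}$ with $\theta=\epsilon_0+\epsilon_1$. Build two paths from the same $T$ and $\zeta$. The first equals $1-z$ on $[0,s)$, equals $z$ on $[s,s+T)$, and equals $\zeta_t$ at each $t\ge s+T$. The second equals $z$ on $[0,w+T)$ and equals $\zeta_t$ at each $t\ge w+T$.

Lemma 1, applied from sites $s$ and $w$ respectively, shows that their laws are $F_{1-z,s}$ and $L_{z,w}$. They differ only on $[0,s)\cup[s+T,w+T)$, which has $w$ sites. This proves (11).

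**Balancing the masses.** Let $\ell_z=(1-\epsilon_z)^{D-1}$ and $\sigma=\ell_0+\ell_1-1$. The definition of $D$ and the bounds $\ell_z\le1$ give

$$0<\sigma\le\min\{\ell_0,\ell_1\},\qquad\sigma\le\ell_0\epsilon_0+\ell_1\epsilon_1.$$

Both intervals $[\epsilon_z,\min\{1,\ell_z\epsilon_z/\sigma\}]$ are therefore nonempty. Their left endpoints sum to at most one, and their right endpoints sum to at least one. Choose $c_0,c_1$ in the respective intervals with $c_0+c_1=1$.

Let $L_z[b]$ be the law that equals $z$ through site $D-1$, switches at site $D$ with probability $b$, and then follows $P$. It is affine in $b$, with $L_z[0]=L_{z,D}$ and $L_z[\epsilon_z]=L_{z,D-1}$. Put

$$b_z=\frac{\ell_z\epsilon_z-\sigma c_z}{\ell_z-\sigma}\in[0,\epsilon_z].$$

If $\ell_z=\sigma$, then $c_z=\epsilon_z$ and $b_z$ is not needed. Since $\ell_z-\sigma=1-\ell_{1-z}$, Equation (10) at $w=D-1$ becomes

$$\begin{aligned}
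\mathbb P_0&=\sigma L_0[c_0]+(1-\ell_1)L_0[b_0]+(1-\ell_0)G_{0,D-1},\\
\mathbb P_1&=\sigma L_1[c_1]+(1-\ell_1)G_{1,D-1}+(1-\ell_0)L_1[b_1].
\end{aligned}$$

Couple these mixtures term by term. The first pair has the same law at site $D$, because $c_0=1-c_1$. Those paths can be made to agree from site $D$ onward.

Each $L_z[b_z]$ is a mixture of $L_{z,D-1}$ and $L_{z,D}$, so (11) couples the other two pairs within $D$. Thus $W_H\le D$, and trivially $W_H\le H$. □

### A.3 Proof of Corollary 1

By Theorem 2, it suffices to bound $J_k^{\rm fresh}$. Fix deterministic rules, and let $r_z$ be the agents' average probability of being correct given label $z$.

Hoeffding (1956, Theorem 3) shows that a sum $K$ of $n$ independent Bernoulli variables with average mean $r$ satisfies $\mathbb Eg(K)\le B_g(r)$ for discrete convex $g$. The value is therefore at most $\pi(0)B_g(r_0)+\pi(1)B_g(r_1)$.

The pair $(r_0,r_1)$ is achieved by one randomized test, namely the rule of a uniformly chosen agent. By the Neyman–Pearson lemma, it is dominated coordinatewise by a mixture of the tests that output one when at least $j$ signals equal one. Such a test has $(r_0,r_1)=(u_{k+1-j},u_j)$.

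The first two derivatives of $B_g$ are nonnegative combinations of the first and second differences of $g$, respectively. Hence $B_g$ is nondecreasing and convex, and (3) follows. The thresholds $j=0$ and $j=k+1$ are constant rules, which are available at every horizon. □

### A.4 Proof of Proposition 1

*One agent.* We use the simulation of a bounded likelihood ratio from one noisy bit, as in Kairouz et al. (2015). Let $\mu_z$ be the law of one agent's history given $Z_0=z$. Since $Q_z\ge Q_{1-z}/\lambda$ and $P(z,\cdot)\ge\epsilon P(1-z,\cdot)$, we have $\mu_z\ge(\epsilon/\lambda)\mu_{1-z}$.

By (7), some $k=O_p(\ln(1/\epsilon))$ has $\delta:=\delta_k\le\epsilon/(2\lambda)$. Then

$$\nu_z=\frac{(1-\delta)\mu_z-\delta\mu_{1-z}}{1-2\delta}$$

is a probability distribution, and $(1-\delta)\nu_z+\delta\nu_{1-z}=\mu_z$. The agent takes the majority $y$ of its fresh signals and draws a history from $\nu_y$. This simulation is exact.

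*Two agents.* Fix $k$ and consider a coordinated-attack problem with actions $0$, $1$, and abstain. Pay one if both agents name $Z_0$. Charge $\Gamma=(1-p)^{-2k}$ if they name opposite labels. Otherwise pay zero.

Suppose deterministic rules on $k$ fresh signals had value above $1/2$. They would sometimes earn the reward under each label. Agent 1 would then name 0 on some string, and agent 2 would name 1 on some string. These strings occur together with probability at least $1/\Gamma$, making the value at most zero. This contradiction gives $J_k^{\rm fresh}\le1/2$.

With histories, put $w=\lfloor1/(4\epsilon)\rfloor$ and $\gamma=(2p-1)/4$. Each agent names $z$ if at least a fraction $1/2+\gamma$ of its latest $w$ signals equal $z$, and abstains otherwise.

Given any target path, the two agents' fractions of ones have the same mean. By Hoeffding's inequality, both lie strictly within $\gamma$ of it except with probability at most $\kappa=4e^{-2\gamma^2w}$. When they do, the agents cannot name opposite labels. If the target is also constant on the window, both are correct.

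The window is constant with probability at least $3/4$, so $J_H\ge3/4-(1+\Gamma)\kappa$. This exceeds $1/2$ whenever $32\Gamma<e^{2\gamma^2w}$, that is, whenever

$$k<\frac{2\gamma^2w-\ln32}{2\ln(1/(1-p))}.$$

The right side is $\Omega_p(1/\epsilon)$. □

### A.5 Proof of Theorem 3

For $w\ge1$, put $n_0(w)=1+w\ln\lambda/\delta_w$. By (7), $n_0(w)\le C_pw^2e^{I_pw}$ for a constant $C_p$.

**Lemma 2 (Nearby paths).** *If $\omega,\omega'$ differ at no more than $w$ sites and $n\ge n_0(w)$, then any deterministic binary rules satisfy*

$$\prod_iQ_\omega(d_i=0)+\prod_iQ_{\omega'}(d_i=1)\le1.$$

*Proof.* Put $\alpha=n^{-1}\sum_iQ_\omega(d_i=1)$ and $\beta=n^{-1}\sum_iQ_{\omega'}(d_i=0)$. By the AM–GM inequality, the left side is at most $(1-\alpha)^n+(1-\beta)^n$.

Sites where the paths agree do not help to distinguish them, so $\alpha+\beta\ge2\delta_w$. By symmetry, assume $\beta\ge\delta_w$. Since $Q_\omega\ge\lambda^{-w}Q_{\omega'}$,

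$$(1-\beta)^n\le e^{-(n-1)\delta_w}(1-\beta)\le\lambda^{-w}(1-\beta)\le\alpha.$$

Finally, $(1-\alpha)^n\le1-\alpha$. □

*Proof of Theorem 3.* **Finite bounds.** For every $w\ge1$, a constant and a majority over the latest $w$ signals give

$$v_n\ge\max\{\tfrac12,(1-\epsilon)^{w-1}(1-\delta_w)^n\}. \tag{12}$$

We claim that

$$n\ge n_0(w)\quad\Longrightarrow\quad v_n\le\max\{\tfrac12,(1-\epsilon)^w\}. \tag{13}$$

Under any coupling of $\mathbb P_0$ and $\mathbb P_1$, the team value is half the expectation of the sum in Lemma 2. If $w\ge D$, the coupling from Appendix A.2 makes this sum at most one surely.

If $w<D$, put $\ell=(1-\epsilon)^w>1/2$. In (10), match each $G_{z,w}$ with mass $1-\ell$ of $L_{1-z,w}$, using (11). Couple the remaining mass $2\ell-1$ arbitrarily. The sum is at most one on matched pairs and at most two elsewhere. The value is therefore at most $\frac12[2(1-\ell)+2(2\ell-1)]=\ell$. This proves (13).

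**Critical size.** Removing an agent cannot lower all-match value, so $v_n$ is nonincreasing. By (12) and (13), $n_c$ exists and $n_c\le n_0(D)+1$.

From now on let $\epsilon$ be small, so that $D\ge2$. If $n\le\epsilon e^{I_p(D-1)}$, then $n\delta_{D-1}\le\epsilon$. Equation (12) with $w=D-1$ gives $v_n\ge(1-\epsilon)^{D-1}>1/2$. Hence

$$\epsilon e^{I_p(D-1)}<n_c\le1+C_pD^2e^{I_pD}.$$

Since $D=(\ln2)/\epsilon+O(1)$, this proves (4).

**Uniform value.** Put $r=(\ln n)/I_p$ and $\Lambda=\ln(1/\epsilon)$, so that $n^{-\epsilon/I_p}=e^{-\epsilon r}$. If $r>2/\epsilon$, then $n\ge n_c$ and both quantities compared in (5) equal $1/2$. Otherwise set

$$w_+=\lceil r+\Lambda/I_p\rceil,\qquad w_-=\lfloor r-3\Lambda/I_p\rfloor.$$

We have $n\delta_{w_+}\le\epsilon$. If $w_-\ge1$, we also have $n_0(w_-)\le4C_p\epsilon n\le n$. Equations (12) and (13) give

$$\max\{\tfrac12,(1-\epsilon)^{w_+}\}\le v_n\le\max\{\tfrac12,(1-\epsilon)^{w_-}\},$$

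where the upper bound is trivial if $w_-\le0$. Since $r\le2/\epsilon$ and $w_\pm=r+O_p(\Lambda)$, we have $(1-\epsilon)^{w_\pm}=e^{-\epsilon r}(1+O_p(\epsilon\Lambda))$. This proves (5). The lower bound used only a constant or a window majority, which proves the last assertion. □

### A.6 Proof of Theorem 4

The middle inequalities in (6) follow from Theorem 1.

*Upper bound.* Let $M=P^\tau$ and $h_z(y)=M(z,y)/\pi(y)-1$. Then $|h_z|\le1/4$ and $\mathbb E_\pi h_z=0$. The matrix $R=2M-\Pi$ is stochastic.

Take $\xi,\zeta,T$ as in Lemma 1, with $\theta=1/2$ and $\xi_0\sim\pi$. Let $u$ be an independent uniform variable on $[0,1]$. For every $z$, define

$$\widetilde Y^z=\begin{cases}Y^{(T)}&\text{if }u\le(1+4h_z(\xi_0))/2,\\ Y^{(T-1)}&\text{otherwise.}\end{cases}$$

Each case has probability $1/2$. Conditional on the first, $\xi$ is an $R$-chain started from $\pi(1+4h_z)$. Conditional on the second, it starts from $\pi(1-4h_z)$. In both cases, $T$ and $\zeta$ keep their laws and remain independent of $\xi$. By Lemma 1, $\widetilde Y^z$ is an $M$-chain with initial law

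$$\tfrac12\pi(1+4h_z)+\tfrac12\pi(1-2h_z)=\pi(1+h_z)=M(z,\cdot).$$

All the sequences $\widetilde Y^z$ agree except possibly at index $T-1$.

Set $\omega_0^z=z$ and $\omega^z_{(j+1)\tau}=\widetilde Y_j^z$ for $j\ge0$. For every block $[j\tau,(j+1)\tau]$ and every pair $x,y$ with $M(x,y)>0$, independently draw one $P$-path conditioned to run from $x$ to $y$ across that block. Fill each block of $\omega^z$ with the path drawn for its endpoints.

By the Markov property, $\omega^z$ is a $P$-chain from $z$. All these paths coincide outside

$$[0,\tau)\cup\big((T-1)\tau,(T+1)\tau\big),$$

which contains at most $3\tau-1$ sites.

*Lower bound.* Put $W=\sup_HW_H$, so that $1\le W<\infty$. Averaging the pairwise couplings over $z'\sim\pi$ shows that, at every horizon, $\mathbb P_z$ couples with the stationary chain within $W$.

**Step 1: following rare sets is unlikely.** Suppose $E_0,\ldots,E_{2W-1}\subseteq S$ each have stationary mass at most $a$. If the path from $z$ lies in $E_s$ at every $s<2W$, the coupled stationary path does so at least $W$ times. The expected number of such times is at most $2Wa$. Markov's inequality gives

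$$\mathbb P_z(Z_s\in E_s\text{ for all }s<2W)\le2a. \tag{14}$$

**Step 2: bounding transition probabilities.** Fix a nonempty $A\subseteq S$, and let $\psi_t=\max_zP^t(z,A)$. This is positive and nonincreasing in $t$. For $b>0$, define

$$E_s=\{y:P^{t+2W-s}(y,A)>b\},\qquad0\le s<2W.$$

Stationarity and Markov's inequality give $\pi(E_s)\le\pi(A)/b$.

Stop at the first $s<2W$ with $Z_s\notin E_s$. Given such a stop, the probability of $Z_{t+2W}\in A$ is at most $b$. By (14), no stop occurs with probability at most $2\pi(A)/b$. In that case, the Markov property at time $2W$ bounds the conditional probability by $\psi_t$. Thus

$$\psi_{t+2W}\le\inf_{b>0}\left(b+\frac{2\pi(A)\psi_t}{b}\right)=\sqrt{8\pi(A)\psi_t}.$$

Applying this twice from $\psi_0=1$ yields

$$P^t(z,A)\le(8\pi(A))^{3/4}\qquad(t\ge4W). \tag{15}$$

**Step 3: a third moment.** Put $t=28W$ and $f_z=P^t(z,\cdot)/\pi$. Applying (15) to $A=\{f_z>s\}$ gives $s\pi(A)\le(8\pi(A))^{3/4}$. Hence $\pi(f_z>s)\le512/s^4$, and

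$$\mathbb E_\pi|f_z-1|^3\le1+\mathbb E_\pi f_z^3\le1+4^3+\int_4^\infty3s^2\,\frac{512}{s^4}\,ds=449.$$

**Step 4: a first moment.** Let $\Delta(s)=\max_{x,y}\|P^s(x,\cdot)-P^s(y,\cdot)\|_{\rm TV}$. For each pair $x,y$, these distances are nonincreasing in $s$. Their sum over $s<2W$ is at most the expected Hamming distance in any coupling, and hence at most $W$. Thus $\Delta(2W)\le1/2$.

The inequality $\Delta(s+s')\le\Delta(s)\Delta(s')$ (Levin & Peres, 2017, Chapter 4) gives $\Delta(28W)\le2^{-14}$. Therefore $\mathbb E_\pi|f_z-1|\le2\Delta(28W)\le2^{-13}$.

**Step 5: uniform mixing.** By Cauchy–Schwarz and Steps 3 and 4,

$$\mathbb E_\pi(f_z-1)^2\le\sqrt{449\cdot2^{-13}}<\tfrac14.$$

Reversibility and Cauchy–Schwarz now give

$$\left|\frac{P^{2t}(x,y)}{\pi(y)}-1\right|=\big|\mathbb E_\pi[(f_x-1)(f_y-1)]\big|<\tfrac14$$

for all $x,y$. Hence $\tau\le2t=56W$. □

## B LIMITATIONS

The results do not cover observed rewards, communication, or action-dependent transitions. Exact minimality of $D$ is proved over all team problems, using a specially constructed utility and a large team, and a particular utility may need fewer signals. Theorem 3 concerns all-match utility and a symmetric target, and it leaves the polynomial factor in $n_c$ undetermined. The lower bound in Theorem 4 assumes reversibility. Anonymous (2027) does not report the transition probabilities of its sequential experiment, so Section 5 does not certify that instance.
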